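# A SHARP COMPUTATIONAL THRESHOLD FOR THE PARTIAL-LINEAR SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators for the partial-linear single-index model need a consistent starting value. We determine when one can be computed. Let the slope of the unknown link lie between $\mu$ and $L$, and put $\rho_*=2\sqrt{\mu L}/(\mu+L)$. If all but a bounded number of the canonical correlations between the index covariates and the linear covariates stay below $\rho_*$, a two-stage procedure attains the parametric rate and the semiparametric efficiency bound in polynomial time. It needs no starting value and no linearity condition. At any correlation level above $\rho_*$, no polynomial-time estimator is consistent under the same regularity conditions, unless the randomized exponential time hypothesis fails. This holds for each smooth, efficiently computable, nonlinear link, even a known one. An unconditional lower bound for statistical query algorithms gives the same threshold when the index covariates are independent and continuous.

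*AMS subject classifications.* Primary 62G05; secondary 62G20, 68Q17.

*Key words and phrases.* Canonical correlation, computational lower bound, dimension reduction, monotone operator, two-stage estimation.

## 1 Introduction

The partial-linear single-index model is
$$
Y=Z^{\rm T}\theta_0+g(X^{\rm T}\beta_0)+e,\qquad \|\beta_0\|=1, \tag{1.1}
$$
with covariates $(X,Z)\in R^p\times R^q$ and an unknown link $g$. Its local theory is well developed; see Carroll, Fan, Gijbels and Wand (1997), Yu and Ruppert (2002), Xia and Härdle (2006), Liang, Liu, Li and Tsai (2010) and, in high dimensions, Cui, Guo and Zhang (2024). That theory concerns minimizers of nonconvex criteria, or iterations begun near the truth. The usual starting values require either $p$-dimensional smoothing or, as with sliced inverse regression (Li, 1991), a linearity condition on the design.

Wang, Xue, Zhu and Chong (2010) put this difficulty at the center of their work. They found joint estimation unstable and singled out the dependence between $X$ and $Z$. To estimate the two components in turn, they assumed that
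$$
Z=\phi(X^{\rm T}\beta_Z)+\eta, \tag{1.2}
$$
where $\beta_Z$ has a small number $d$ of orthonormal columns and $\eta$ is independent of $X$.

Is a restriction of this kind necessary? Each component of (1.1) is tractable alone. The linear model is fitted by least squares, and a monotone single-index model can be fitted in polynomial time under general designs (Kalai and Sastry, 1999–2009 line of work summarized in Kalai and Sastry, 2009; Kakade et al., 2011; Hu, Tian and Yang, 2024). We show that their sum has a sharp transition. For links with $\mu\le |g'|\le L$, it occurs when the canonical correlations between $X$ and $Z$ cross
$$
\rho_*=\frac{2\sqrt{\mu L}}{\mu+L}. \tag{1.3}
$$
For example, $\rho_*=0.8$ when the slope varies by a factor of four. The results are as follows.

1. Fix $\rho<\rho_*$ and let $r$ canonical correlations exceed $\rho$. An efficient estimator can be computed in $C^{r+1}n(p+q)^2\log n$ operations. Under (1.2) with Lipschitz $\phi$ we have $r=O(d)$, and neither $\phi$ nor $\beta_Z$ has to be estimated.

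2. Fix $\rho>\rho_*$. Under a standard complexity assumption, every polynomial-time estimator fails on some regular models whose canonical correlations are all at most $\rho$. It cannot even find a direction correlated with $\beta_0$ or $\theta_0$. The threshold is exact link by link, and it is zero for nonmonotone links.

3. For statistical query algorithms the lower bound needs no unproved assumption. It then holds even when $X$ has independent continuous coordinates and $Z$ retains variation given $X$.

Earlier hardness results have a different scope. Those for single-index models use specially constructed nonmonotone links (Song, Zadik and Bruna, 2021; Damian et al., 2024). Those for training small networks concern worst-case data (Blum and Rivest, 1992; Goel et al., 2021). Here the model is correctly specified and well conditioned, the errors are normal, and the link may be as simple as $t+\arctan t$.

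Several ingredients are borrowed. Monotone estimating equations underlie the Isotron of Kalai and Sastry (2009) and are developed by Juditsky and Nemirovski (2019). Searching over a few large spectral directions follows Arora, Barak and Steurer (2015). Shrinking the bandwidth geometrically follows Hristache, Juditsky and Spokoiny (2001). The number (1.3) is the constant in the inequality of Kantorovich (1948). To our knowledge, its role as a computational threshold is new, as are the two hard families below.

Section 2 gives the procedure and the results. Section 3 proves the theorems, using lemmas collected in the Appendix.

## 2 Methodology and Main Results

### 2.1 Estimating procedures

We observe $n$ independent copies of $(X,Z,Y)$. Write $D=p+q$ and $T=X^{\rm T}\beta_0$. The Euclidean and operator norms are $\|\cdot\|$, the $L^s(P)$ norm is $\|\cdot\|_s$, and $\dagger$ denotes the Moore–Penrose inverse.

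In this subsection $\mu>0$, and the sign of $\beta_0$ is chosen so that $g$ increases. Fix $0<\rho<\rho_*$ and put
$$
\bar\rho=\frac{\rho+\rho_*}{2},\qquad s=(1-\bar\rho^2)^{1/2},\qquad
\kappa=\frac s2\{(L+\mu)s-(L-\mu)\}.
$$
Since $1-\rho_*^2=(L-\mu)^2/(L+\mu)^2$, we have $\kappa>0$.

The procedure uses the regularity constant $K$ of Section 2.2 and two small constants $\varepsilon_0,h_0$, which depend only on $(K,\mu,L,\rho)$. Put $\delta_n=(D/n)^{1/2}\log^3n$. A *new block* means $m=\lfloor n/\log^2n\rfloor$ observations not used before.

**Algorithm for Stage One:**

1. Let $\mathbf X,\mathbf Z,\mathbf Y$ be the data in a new block, and let $\Pi$ project onto the columns of $\mathbf Z$. Compute the uncentered sample canonical directions $v_1,\ldots,v_p$, scaled so that the vectors $\mathbf Xv_j/\sqrt m$ are orthonormal. Let $\mathbf A$ contain the $\hat r$ directions with correlation above $\bar\rho$, and $\mathbf B$ the others.

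2. For each $\alpha$ in a grid and each $f$ in a finite set $\mathcal F$, solve
$$
F(v):=m^{-1}\mathbf B^{\rm T}\mathbf X^{\rm T}(I-\Pi)\{f(\mathbf{XA}\alpha+\mathbf{XB}v)-\mathbf Y\}=0 \tag{2.1}
$$
by $\lceil\log^2n\rceil$ iterations of $v\mapsto v-\kappa L^{-2}F(v)$, started at zero. Put $b=\mathbf A\alpha+\mathbf Bv$. Obtain $\theta$ by regressing $\mathbf Y-f(\mathbf Xb)$ on $\mathbf Z$, and then rescale $b$ to unit length. Discard the candidate if $b=0$ or $\|\theta\|>2K$.

3. Keep the candidate $(\theta,b,f)$ with the smallest squared error on a new block. Put $w(X)=f'(X^{\rm T}b)$.

**Algorithm for Stage Two:**

4. For $h=h_0,h_0/2,\ldots$, as long as $h\ge\delta_n$, update $(\theta,b)$ on a new block with bin width $h$, keeping $w$ fixed. Call the result $(\tilde\theta,\tilde\beta)$.

5. On a new block, replace $w$ by the slope estimate $\tilde w$ defined below.

6. Update once more, with $h=\delta_n\log n$, on all remaining observations. The result is $(\hat\theta,\hat\beta)$.

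The grid consists of the points of $\varepsilon_0\hat r^{-1/2}\mathbb Z^{\hat r}$ with norm at most $3K$. A volume comparison bounds its size by $(CK/\varepsilon_0)^{\hat r}$. No grid is needed when $\hat r=0$.

The set $\mathcal F$ consists of quadratic splines with $|f(0)|\le K$, $\mu\le f'\le L$ and $|f''|\le2K$. We require that each admissible $g$ satisfy $|f(t)-g(t)|\le\varepsilon_0(1+t^2)$ for some $f\in\mathcal F$ and all $t$. It suffices to round $g(0)$, round $g'$ on a fine mesh in $[-L/\varepsilon_0,L/\varepsilon_0]$, and interpolate. The size of $\mathcal F$ does not depend on $n$ or $D$.

An *update* is a linear regression with one intercept per bin. Let $[u]=h\lfloor u/h\rfloor$ and
$$
U_b=\big(Z,\ w(X)(I-bb^{\rm T})X\big),\qquad Y_b=Y-w(X)(X^{\rm T}b-[X^{\rm T}b]).
$$
Given $m'$ observations, center $U_b$ within the groups on which $[X^{\rm T}b]$ is constant, obtaining $\check U_i$. Then set
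$$
\hat{\mathbf Q}=\frac1{m'}\sum_i\check U_i\check U_i^{\rm T},\qquad
(\theta^{\rm new},\hat v)=\hat{\mathbf Q}^\dagger\frac1{m'}\sum_i\check U_iY_{b,i},\qquad
b^{\rm new}=\frac{b+\hat v}{\|b+\hat v\|}. \tag{2.2}
$$

In Step 5, put $J=\lceil\delta_n^{-1/2}\rceil$. Sort $J\lfloor m/J\rfloor$ observations by $\tilde T=X^{\rm T}\tilde\beta$ into $J$ equal groups. Let $u_j$ be the largest $\tilde T$ in group $j$, and let $\bar T_j,\bar Y_j$ be the group means of $\tilde T$ and $Y-Z^{\rm T}\tilde\theta$. For $u_{j-1}<\tilde T\le u_j$ with $1<j<J$, set
$$
\tilde w=\frac{\bar Y_{j+1}-\bar Y_{j-1}}{\bar T_{j+1}-\bar T_{j-1}},
$$
truncated to $[0,L]$. Elsewhere set $\tilde w=0$.

**Remark 1.** Equation (2.1) is not the gradient of a least squares criterion, because the factor $f'$ is omitted. The omission is what makes it globally solvable. Stage Two restores the factor and, with it, efficiency.

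### 2.2 Main results

The distribution, including $p$ and $q$, may vary with $n$. Fix $0\le\mu<L$ and $K\ge1$.

**C1.** $(X,Z)$ has mean zero and covariance at least $K^{-1}I$, and $E\exp\{|a^{\rm T}(X,Z)|/K\}\le2$ for all unit $a$. The error is independent of $(X,Z)$, with $Ee=0$, $\sigma^2=Ee^2\ge K^{-1}$ and $E\exp(|e|/K)\le2$. Also $\|\theta_0\|\le K$.

**C2.** $g$ is twice continuously differentiable, with $|g(0)|\le K$, $\mu\le|g'|\le L$ and $|g''|\le K$. The index $T$ has a density bounded by $K$.

**C3.** For every $\theta$, every unit $b$ and every $2L$-Lipschitz $f$,
$$
\|\theta-\theta_0\|+\min_\pm\|b\pm\beta_0\|\le K\Delta,\qquad
\Delta:=\|Z^{\rm T}(\theta-\theta_0)+f(X^{\rm T}b)-g(T)\|_2 .
$$

Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations of $X$ and $Z$. Write $\mathcal P(K,\rho)$ for the models satisfying C1–C3 with $\rho_1\le\rho$.

**Remark 2.** C3 is quantitative identifiability, and Lemma A.5 gives simple sufficient conditions for it. It implies that
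$$
\mathbf Q=E\,{\rm Cov}\{(Z,g'(T)X)\mid T\}
$$
is well conditioned apart from its null direction $(0,\beta_0)$. With normal errors, $\sigma^2\mathbf Q^\dagger$ is the efficiency bound of Carroll et al. (1997). The smaller variance first claimed by Wang et al. (2010) was withdrawn by Li et al. (2011).

**Theorem 1.** *Assume C1–C3 with $\mu>0$, and $D\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Fix $0<\rho<\rho_*$ and let $r=\#\{j:\rho_j>\rho\}$.*

*(i) With probability tending to one, the procedure uses at most $C^{r+1}nD^2\log n$ arithmetic operations, where $C=C(K,\mu,L,\rho)$.*

*(ii) $\|\hat\theta-\theta_0\|+\|\hat\beta-\beta_0\|=O_P\{(D/n)^{1/2}\}$.*

*(iii) Let $D\le n^{1/6}$, and let $a$ be unit vectors with $\liminf a^{\rm T}\mathbf Q^\dagger a>0$. Take $\hat{\mathbf Q}$ and the mean squared residual $\hat\sigma^2$ from Step 6. Then*
$$
\frac{\sqrt n\,a^{\rm T}(\hat\theta-\theta_0,\hat\beta-\beta_0)}{\hat\sigma\,(a^{\rm T}\hat{\mathbf Q}^\dagger a)^{1/2}}\ \longrightarrow\ N(0,1)
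$$
*in distribution, and $\hat\sigma^2a^{\rm T}\hat{\mathbf Q}^\dagger a\le\sigma^2a^{\rm T}\mathbf Q^\dagger a+o_P(1)$.*

Parts (ii) and (iii) do not restrict $r$, so large correlations affect only the running time. The variance comparison is an inequality because no smoothness is imposed on $E\{(X,Z)\mid T\}$.

**Corollary 1.** *In Theorem 1, suppose that (1.2) holds with a $K$-Lipschitz map $\phi:R^d\to R^q$. Then $r\le2K^5d/\rho^2$. Hence the procedure runs in polynomial time whenever $d=O(\log n)$.*

For the lower bounds, an estimator is a randomized Turing machine. It may read as many observations as its time limit $B$ allows, each with error at most $2^{-B}$. A link is *computable* if it can be evaluated on compact sets in time polynomial in the number of digits. We use the following hypothesis, which is implied by the randomized exponential time hypothesis (Chen et al., 2006).

**H.** There is no constant $A$ such that, for every $k$, a randomized algorithm decides in time $O(N^A)$ whether an $N$-vertex graph has a $k$-clique.

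Let $\rho_*(g)$ be (1.3) evaluated at $\inf|g'|$ and $\sup|g'|$. For $0<\varepsilon<1$, define the event of weak recovery,
$$
\mathcal E_\varepsilon=\{|\cos(\hat\beta,\beta_0)|\ge\varepsilon\}\cup\{|\cos(\hat\theta,\theta_0)|\ge\varepsilon\}.
$$

**Theorem 2.** *Assume H. Let $g$ be any computable nonaffine link with $\mu\le|g'|\le L$ and bounded continuous $g''$, and let $\rho>\rho_*(g)$. For every $A$ and $\varepsilon$ there is a $K$ with the following property. No estimator running in time $O(D^A)$ has $P(\mathcal E_\varepsilon)\ge\varepsilon$ for all models in $\mathcal P(K,\rho)$ with link $g$, standard normal errors and sufficiently large $D$.*

Call a level $\rho$ *tractable* if there is an exponent $A$ such that, for every $K$, some estimator using $O(D^A)$ time and observations is uniformly consistent on $\mathcal P(K,\rho)$ as $D\to\infty$.

**Corollary 2.** *Let $0<\mu<L$. Every $\rho<\rho_*$ is tractable. Under H, no $\rho>\rho_*$ is tractable.*

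In the models behind Theorem 2, most coordinates of $X$ are discrete and $E\,{\rm Cov}(Z\mid X)$ is singular. The next result shows that the threshold is not caused by these features. A statistical query algorithm (Kearns, 1998) adaptively chooses functions of $(X,Z,Y)$ bounded by one. It receives their expectations with arbitrary errors up to a stated tolerance.

**Theorem 3.** *Let $0<\mu<L$ and $\rho>\rho_*$. For every $A$ and $\varepsilon$ there are a constant $K$, a smooth increasing link, and finite families in $\mathcal P(K,\rho)$, one for each large $p$, such that:*

*(i) $q=p-1$, the errors are standard normal, the coordinates of $X$ are independent with bounded densities, and $E\,{\rm Cov}(Z\mid X)\ge K^{-1}I$;*

*(ii) for every algorithm making at most $p^A$ queries of tolerance $p^{-A}$, there are valid answers under which the average of $P(\mathcal E_\varepsilon)$ over the family tends to zero.*

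For a known link, the threshold can also be expressed through NP-hardness.

**Theorem 4.** *Let $g$ be a known link as in Theorem 2 with $\inf g'>0$, and fix $\varepsilon>0$. Consider the task of achieving $P(\|\hat\beta-\beta_0\|\le1/p)\ge1/2$, in time polynomial in $D$, for all models in $\mathcal P(p^\varepsilon,\rho)$ with link $g$ and large $p$. This is possible if $\rho<\rho_*(g)$. If $\rho>\rho_*(g)$, it is impossible unless ${\rm NP}={\rm RP}$.*

**Remark 3.** The same number is the threshold for automatic identifiability. With a known link, every design below it identifies the parameters, by the inequality in Lemma A.1. Above it, the construction of Theorem 2 applied to a graph with two cliques gives an unidentified model. Thus identified models become hard exactly where unidentified ones first appear. This resembles the uniqueness threshold for the hard-core model (Weitz, 2006; Sly, 2010).

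**Remark 4.** The lower bounds are worst-case over designs. In Theorems 2 and 3, $K$ depends on $A$ but not on the dimension. We do not prove superpolynomial hardness for one fixed $K$, and we leave the case $\rho=\rho_*$ open. The constant in Theorem 1(i) is large because of the search over $\mathcal F$, and we make no claim about numerical performance.

## 3 Proofs of Theorems

The constants $c,C$ may change from line to line. We write $\lesssim$ for an inequality up to a power of $\log n$.

**Proof of Theorem 1.** We condition on earlier blocks throughout. Bounds hold with probability tending to one unless stated otherwise.

We use one covariance bound repeatedly. Take between $m$ and $n$ independent copies of a vector in $R^D$ whose unit linear forms have uniformly exponential tails. With probability $1-O(n^{-c})$,
$$
\|\text{sample second moment}-\text{population second moment}\|\le n^{-c}. \tag{3.1}
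$$
This follows by truncating the squared length at $CD\log^2n$ and applying the matrix Bernstein inequality (Tropp, 2012).

(I) *Stage One.* By (3.1) and C1, the sample canonical correlations are uniformly within $o_P(1)$ of the $\rho_j$. Hence $\hat r\le r$. Each candidate costs $O(nD)$ operations, and the other steps cost $O(nD^2\log n)$. This proves (i).

Write $\beta_0=\mathbf A\alpha_0+\mathbf Bv_0$. Since $ET^2\le2K^2$, we have $\|\alpha_0\|^2+\|v_0\|^2\le4K^2$. Choose a grid point $\alpha$ within $\varepsilon_0$ of $\alpha_0$, and an $f\in\mathcal F$ approximating $g$. Because $(I-\Pi)\mathbf Z=0$,
$$
\|F(v_0)\|\le m^{-1/2}\|f(\mathbf{XA}\alpha+\mathbf{XB}v_0)-g(\mathbf X\beta_0)\|+O_P\{(p/m)^{1/2}\}\le C\varepsilon_0 .
$$
By Lemma A.1, the computed $v$ is within $C\varepsilon_0/\kappa$ of $v_0$. By (3.1), this candidate has $\|b-\beta_0\|$, $\|\theta-\theta_0\|$ and $\Delta$ all at most $C\varepsilon_0/\kappa$. Here $C$ depends only on $K$ and $L$.

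For each retained candidate, the squared residual is nonnegative, with mean $\sigma^2+\Delta^2$ and bounded second moment. Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in Chernoff's bound. The validation average then falls below its mean by $\varepsilon_0^2$ with probability at most $\exp(-cm\varepsilon_0^4)$. There are $e^{O(D)}$ candidates and $D=o(m)$, so this happens for none of them. Chebyshev's inequality controls the upper deviation for the good candidate. The selected candidate therefore has $\Delta\le C\varepsilon_0/\kappa$.

By C3, its $\theta$ is close to $\theta_0$ and its $b$ is close to $\pm\beta_0$. The negative sign would make $\|g(T)-f(-T)\|_2$ small. But this variable is a sum of two increasing functions of $T$, so its variance is at least ${\rm Var}\,g(T)\ge\mu^2/K$. Thus, for small $\varepsilon_0$,
$$
\|b-\beta_0\|+\|f(T)-g(T)\|_2\le C\varepsilon_0/\kappa .
$$
By Lemma A.2, both $\|b-\beta_0\|$ and $\|w-g'(T)\|_2$ can be made smaller than any prescribed constant by the choice of $\varepsilon_0$.

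(II) *Step 4.* Take $\omega_1$ from Lemma A.3 with $\omega=1/(4K^2)$. Suppose that $\|w-g'(T)\|_2\le\lambda_0\le\omega_1$ and $\|b-\beta_0\|\le\omega_1h$. In the notation of that lemma, Chebyshev's and Markov's inequalities give
$$
\bar R^2\le Ch^2(\lambda_0+h^2+m^{-1/4}),\qquad \|\xi\|\le C(D/m)^{1/2}\log n=o(\delta_n),
$$
except with probability $O(\log^{-2}n)$.

Choose $\lambda_0$ and $h_0$ small. By (A.1), the updated parameters then have error at most $\omega_1h/2$, which is the hypothesis for the next update. Choose $\varepsilon_0$ so that the hypothesis holds initially. There are $O(\log n)$ updates, so all succeed with probability tending to one, and they use $o(n)$ observations. Hence
$$
\|(\tilde\theta-\theta_0,\tilde\beta-\beta_0)\|\le\delta_n .
$$

(III) *Step 5.* Outside an event of probability $n^{-2}$, a new observation satisfies $|\tilde T-T|+|Z^{\rm T}(\tilde\theta-\theta_0)|\lesssim\delta_n$. Therefore $P(\tilde T\in I)\le K|I|+o(1/J)$ uniformly over intervals $I$.

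The empirical distribution function of $\tilde T$ also has uniform error $o_P(1/J)$. So each interval determined by the cut points $u_1,\ldots,u_{J-1}$ has probability at most $2/J$, and each bounded one has length at least $c/J$. In particular, $\bar T_{j+1}-\bar T_{j-1}\ge c/J$.

By Bernstein's inequality, every $\bar Y_j$ differs from the group mean of $g(\tilde T)$ by $\lesssim\delta_n+(J/n)^{1/2}$. Pair the members of groups $j-1$ and $j+1$ and apply the mean value theorem. The noiseless difference quotient is a weighted average of values of $g'$ in the range of groups $j-1,j,j+1$. If this range has length $\ell_j$, then $\sum_j\ell_j\le C\log n$. Consequently
$$
\|\tilde w-g'(T)\|_2^2\lesssim\frac1J+\frac1J\sum_j\min(1,\ell_j^2)+J^2\Big(\delta_n^2+\frac Jn\Big)\lesssim\delta_n^{1/2}.
$$

(IV) *Step 6.* Now Lemma A.3 applies with every fixed $\omega>0$, and $m'/n\to1$. Truncating $\Xi$ at $C\log n$ in (A.2) gives $\|R\|_2\lesssim\delta_n^{5/4}$. Thus
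$$
\|(\hat\theta-\theta_0,\hat\beta-\beta_0)-\xi\|\lesssim\delta_n^{5/4}.
$$
Given the covariates, $\xi$ has mean zero and covariance $\sigma^2\hat{\mathbf Q}^\dagger/m'$. This proves (ii).

If $D\le n^{1/6}$, the remainder is $\lesssim n^{-25/48}$, which is $o(n^{-1/2})$. The variance $a^{\rm T}\hat{\mathbf Q}^\dagger a$ is bounded below, because $\|\hat{\mathbf Q}\|\le C$ and $a$ has a nonvanishing component orthogonal to $\bar b=(0,\tilde\beta)$. Also $\max_i\|\check U_i\|\lesssim D^{1/2}$. The Lindeberg theorem therefore applies conditionally to $a^{\rm T}\xi$.

The last regression has $o_P(n)$ parameters and $\bar R=o_P(1)$, so $\hat\sigma^2-\sigma^2=o_P(1)$. Finally,
$$
\hat{\mathbf Q}^\dagger=(\hat{\mathbf Q}+\bar b\bar b^{\rm T})^{-1}-\bar b\bar b^{\rm T},
$$
and the same identity holds for $\mathbf Q$ with $(0,\beta_0)$. The bound $\hat{\mathbf Q}\ge\mathbf Q-o_P(1)I$ thus gives $\hat{\mathbf Q}^\dagger\le\mathbf Q^\dagger+o_P(1)I$. This proves (iii). ∎

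**Proof of Corollary 1.** The covariance of the best linear predictor of $Z$ from $X$ is at most that of $E(Z\mid X)$. Hence
$$
\sum_j\rho_j^2\le K\,{\rm tr}\,{\rm Cov}\{\phi(X^{\rm T}\beta_Z)\}\le K^3E\|X^{\rm T}\beta_Z\|^2\le2K^5d .\qquad ∎
$$

**Proof of Theorem 2.** We build a model that can be sampled from a graph alone, although its parameters reveal a clique in that graph.

(I) *An extremal design variable.* Choose two points at which $|g'|$ equals $\mu'>0$ and $L'$, with $2\sqrt{\mu'L'}/(\mu'+L')<\rho$. Give them masses $L'/(\mu'+L')$ and $\mu'/(\mu'+L')$. Under this law,
$$
|Eg'(t)|<\rho\,\{Eg'(t)^2\}^{1/2}. \tag{3.2}
$$
Spread the two atoms slightly. Add a small distant mass to make the mean zero, and a small uniform mass on a large symmetric interval $I$. Since $g'$ is bounded and continuous, (3.2) persists. We obtain a rational step density $\nu$ with mean zero, positive on its support $I$. We may assume that $g$ is not affine on $I$.

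(II) *The model.* Take a $k$-partite graph with parts $V_1,\ldots,V_k$ of size $N$, vertex set $V$, and a unique $k$-clique $S$. Draw $t\sim\nu$, and independently generate $G,G'\in R^V$ as follows.

- With probability $1/2$ the observation is *inactive*, and $G=G'=0$.
- Otherwise it is *active*. Choose $i,j$ independently and uniformly from $\{1,\ldots,k\}$. Give $G$ independent random signs on $V_i$, give $G'$ independent random signs on $V_j$, and set all other entries to zero.

Put $W=G+G'$ and $\delta=c_*k^{-3}$, where $c_*$ is a small rational constant. With $g_\pm=g(t\pm2\delta)$, define
$$
g_0(t)=\frac{g_++2g(t)+g_-}{4},\qquad g_1(t)=\frac{g_+-g_-}{4},\qquad g_2(t)=\frac{g_+-2g(t)+g_-}{4}.
$$
For any signs $x,x'$,
$$
g\{t+\delta(x+x')\}=g_0(t)+g_1(t)(x+x')+g_2(t)xx'. \tag{3.3}
$$
Let $X=\sqrt{k+1}\,(t,\delta W)$. The vector $Z$ has a coordinate for each vertex $a$ and each edge $ab$:
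$$
Z_a=g_1(t)W_a+g_2(t)G_aG'_a,\qquad Z_{ab}=g_2(t)(G_aG'_b+G_bG'_a).
$$
Finally, with $e\sim N(0,1)$, let $Y=g(t)+e$ for inactive observations and $Y=g_0(t)+e$ for active ones. None of this uses $S$.

Let $\gamma_0$ be the indicator vector of $S$, and put $\beta_0=(1,\gamma_0)/\sqrt{k+1}$. Let $\theta_0$ equal $-1$ on the vertices and edges of $S$, and zero elsewhere. For an active observation, $x=\gamma_0^{\rm T}G$ and $x'=\gamma_0^{\rm T}G'$ are signs, and
$$
Z^{\rm T}\theta_0=-g_1(t)(x+x')-g_2(t)xx'.
$$
By (3.3), model (1.1) holds exactly. It holds trivially for inactive observations. Lemma A.4 places the model in $\mathcal P(Ck^C,\rho)$, with $C$ independent of $k$, $N$ and the graph. Also $D=O(k^2N^2)$.

(III) *The reduction.* Let $k\ge k_0:=\lceil4/\varepsilon^2\rceil$, and take $K=Ck^C$. Suppose that an estimator as in the theorem exists. Scale its outputs to unit length.

On $\mathcal E_\varepsilon$, either $\sum_{a\in S}|\hat\beta_a|\ge\varepsilon\sqrt{k+1}-1\ge1$, or the absolute entries of $\hat\theta$ on the support of $\theta_0$ sum to at least one. Thus some coordinate of size at least $k^{-2}$ names a vertex or an edge of $S$. There are at most $2k^4$ coordinates of that size. Choosing one at random yields a vertex of $S$ with probability at least $\varepsilon/(2k^4)$.

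Remove that vertex's part, and delete all edges at its nonneighbors. This leaves an instance with a unique $(k-1)$-clique. Repeat until $k_0$ parts remain, and finish by exhaustive search. We find $S$ with probability at least $c(k,\varepsilon)$ in time $O(N^{A'})$. The exponent $A'$ depends on $A$, $\varepsilon$ and $g$, but not on $k$.

It remains to remove the uniqueness assumption. Any graph can be made $k$-partite by taking $k$ copies of its vertex set. In each part, choose $l$ uniformly from $\{0,\ldots,\lceil\log_2N\rceil+1\}$. Retain each vertex with probability $2^{-l}$, and delete the edges at the others.

Process the parts in turn. If a clique is present, then with probability at least $c/\log N$ exactly one vertex of the current part that lies in a clique is retained. A unique clique therefore remains with probability at least $(c/\log N)^k$. Repeating the whole procedure $N$ times and checking the output decides $k$-clique in time $O(N^{A'+1})$. If the estimator existed for every $K$, this would contradict H. ∎

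**Proof of Corollary 2.** For $\rho<\rho_*$, apply Theorem 1 with $r=0$ and $n=D^2$. For $\rho>\rho_*$, apply Theorem 2 to $g(t)=\mu't+(L'-\mu')\arctan t$, with rational $\mu',L'\in(\mu,L)$ close to the endpoints. ∎

**Proof of Theorem 3.** Fix an integer $k>\max(3A,4/\varepsilon^2)$, and put $N=p-1$. Constants may depend on $k$ but not on $N$.

(I) *A periodic function.* Let $\Lambda$ be smooth with period one. Suppose it is affine and increasing on an interval that it maps onto $[-k-1,k+1]$. Take $\zeta$ uniform on $\{-1,1\}^k$ and, independently, $V$ uniform on $[0,1]$. Put $\Omega=\Lambda(V)+\sum_j\zeta_j$.

Cut $[0,1]$ into $2^k$ equal pieces, one for each value of $\zeta$. On each piece let $\psi$ traverse one period of $\Lambda+\sum_j\zeta_j$ at speed $2^k$, starting at its zero in the affine stretch. At every junction both sides agree with the same affine function. Thus $\psi$ extends to a smooth periodic function, and $\psi(V)$ has the law of $\Omega$.

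The conditional laws of $\Omega$ given $\zeta$ all dominate a multiple of Lebesgue measure on $[-1,1]$. So no nonzero linear form in $\zeta$ is a function of $\Omega$. Hence $E\,{\rm Cov}(\zeta\mid\Omega)$ is positive definite.

(II) *The models.* Choose $\mu<w_1<w_2<L$ with $2\sqrt{w_1w_2}/(w_1+w_2)<\rho$. Let $\bar g$ be smooth and convex, with slope $w_1$ on $(-\infty,-1]$ and $w_2$ on $[1,\infty)$. Put $g=\bar g+\lambda\psi$, with $\lambda>0$ so small that $\mu\le g'\le L$.

Let $t$ have mean zero and a bounded density with compact support in $\{|t|\ge k/2+1\}$, and let $P(t<0)=w_2/(w_1+w_2)$. Independently, let $G$ be uniform on $[-1/2,1/2]^N$. For each $k$-subset $S$ of $\{1,\ldots,N\}$, set
$$
X=\sqrt{k+1}\,(t,G),\qquad\beta_0=\frac{(1,1_S)}{\sqrt{k+1}},\qquad Z=\bar g'(t)G+\lambda\eta,\qquad\theta_0=-1_S .
$$
Given $X$, the subvector $\eta_S$ has the law of $\zeta$ given $\Omega=\psi(T)$. The other coordinates of $\eta$ are independent signs. Call the resulting model $P_S$. Its response satisfies
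$$
\tilde Y:=Y-\bar g(t)=\lambda\Big\{\psi(T)-\sum_{a\in S}\eta_a\Big\}+e. \tag{3.4}
$$

The fractional part of $T$ is uniform and independent of each pair $(t,G_a)$. Hence $\eta$ is a vector of independent signs, independent of each such pair. The pairs $(G_a,Z_a)$ are therefore uncorrelated with one another and with $t$. They share a nonsingular covariance matrix, and their correlation is at most
$$
E\bar g'(t)/\{E\bar g'(t)^2\}^{1/2}<\rho .
$$
The tail bounds in C1 follow from Hoeffding's inequality, and C2 is immediate. Step (I) gives $E\,{\rm Cov}(Z\mid X)\ge cI$, and Lemma A.5 gives C3. This proves (i).

(III) *Orthogonality.* We use the argument of Blum et al. (1994). Let $P_0$ be the law under which $t,G,\eta,\tilde Y$ are independent, with the same marginals as above. Thus $\tilde Y$ has the law of $\lambda\Lambda(V)+e$.

The ratio $\ell_S=dP_S/dP_0$ depends only on $(T\bmod1,\eta,\tilde Y)$. It is at most $Ce^{C|\t\tilde Y|}$, because the braces in (3.4) are bounded. By (3.4) and the definition of $\Omega$, its average over $T\bmod1$ equals one.

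If $S\ne S'$, integrate first over some $G_a$ with $a\in S\setminus S'$. This shows that the functions $\ell_S-1$ are orthogonal in $L^2(P_0)$. Their norms are bounded. By Bessel's inequality, the expectations of a given query under $P_S$ and $P_0$ differ by more than $p^{-A}$ for at most $Cp^{2A}$ sets $S$.

Fix the algorithm's random seed and answer every query according to $P_0$. These answers are valid for all but $Cp^{3A}=o(N^k)$ sets, and they lead to a single output. As in the previous proof, $\mathcal E_\varepsilon$ requires $S$ to meet a list of at most $2k^4$ indices determined by that output. Only a fraction $O(1/N)$ of the sets do so. ∎

**Proof of Theorem 4.** Below the threshold, let $n$ be a sufficiently large power of $D$. By Chebyshev's inequality, the sample covariance is accurate to any prescribed negative power of $D$. Run Step 2 on all the data, with $f=g$, no grid, and $\mu,L$ close to the extreme slopes of $g$. By Lemma A.1, the error is $O_P\{K^C(p/n)^{1/2}\}=o_P(1/p)$.

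Above the threshold, we use the theorem of Valiant and Vazirani (1986): if the solution of a uniquely satisfiable 3-CNF formula can be found in randomized polynomial time, then ${\rm NP}={\rm RP}$. Given such a formula with $k$ clauses, form one part for each clause, with its satisfying assignments as vertices. Join consistent assignments. This graph has a unique $k$-clique.

Add polynomially many isolated vertices, so that the constant $Ck^C$ of Lemma A.4 is at most $p^\varepsilon$. An estimate within $1/p$ of $\beta_0$ then reveals the clique. ∎

## APPENDIX

Lemmas A.1–A.3 are used for the upper bounds. Lemmas A.4 and A.5 show that the hard models satisfy the same regularity conditions.

**Lemma A.1.** *If $\mu\le f'\le L$, the map $F$ in (2.1) is $L$-Lipschitz and*
$$
(v-v')^{\rm T}\{F(v)-F(v')\}\ge\kappa\|v-v'\|^2 .
$$
*It has a unique zero $v^*$, and $\|v-v^*\|\le\|F(v)\|/\kappa$ for all $v$. The iteration in Step 2 contracts by the factor $(1-\kappa^2/L^2)^{1/2}$.*

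**Proof.** Put $u=\mathbf{XB}(v-v')/\sqrt m$ and $u^\perp=(I-\Pi)u$. Then $\|u\|=\|v-v'\|$ and $\|u^\perp\|\ge s\|u\|$. By the mean value theorem,
$$
F(v)-F(v')=m^{-1/2}\mathbf B^{\rm T}\mathbf X^{\rm T}(I-\Pi)\mathbf Du
$$
for a diagonal matrix $\mathbf D$ with entries in $[\mu,L]$. This gives the Lipschitz bound. Since $\|\mathbf D-\frac12(L+\mu)I\|\le\frac12(L-\mu)$,
$$
(u^\perp)^{\rm T}\mathbf Du\ge\frac{L+\mu}2\|u^\perp\|^2-\frac{L-\mu}2\|u^\perp\|\,\|u\|\ge\kappa\|u\|^2 .
$$
The remaining claims follow by expanding a square and applying the contraction principle. ∎

**Lemma A.2.** *Under C1 and C2, let $|f'|\le L$ and $|f''|\le2K$. If $\|f(T)-g(T)\|_2\to0$, then $\|f'(T)-g'(T)\|_2\to0$, uniformly over such models and functions.*

**Proof.** Put $\varphi=f-g$. Given $\lambda\in(0,1)$ and $M\ge1$, cover $[-M,M]$ by $CM/\lambda$ intervals of length $\lambda/(6K)$. If $|\varphi'|>\lambda$ somewhere in one of them, then $|\varphi'|\ge\lambda/2$ throughout it. The set $\{|\varphi|\le\lambda\tau\}$ then occupies length at most $4\tau$ in that interval. Therefore, for every $\tau>0$,
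$$
P\{|\varphi'(T)|>\lambda\}\le2e^{-M/K}+CM\tau/\lambda+\|\varphi(T)\|_2^2/(\lambda\tau)^2 .
$$
Take $M$ large and then $\tau$ small, and use that $\varphi'$ is bounded. ∎

**Lemma A.3.** *Assume the conditions of Theorem 1. For each $0<\omega\le1/(4K^2)$ there is an $\omega_1\in(0,1/2)$ with the following property. Let the unit vector $b$ and the function $w$ be fixed, with*
$$
0\le w\le L,\qquad\|w-g'(T)\|_2\le\omega_1,\qquad\|b-\beta_0\|\le\omega_1h,\qquad\delta_n\le h\le1 .
$$
*Compute (2.2) from $m'\ge m$ observations. With probability $1-O(n^{-c})$, we have $\mathbf Q-\omega I\le\hat{\mathbf Q}\le CI$, $\|\hat{\mathbf Q}^\dagger\|\le2K^2$, and*
$$
\|(\theta^{\rm new}-\theta_0,b^{\rm new}-\beta_0)-\xi\|\le C(\bar R+h^2+\|\xi\|^2). \tag{A.1}
$$
*Here $\xi=\hat{\mathbf Q}^\dagger\sum_i\check U_ie_i/m'$ and $\bar R^2=\sum_iR_i^2/m'$. The remainder $R$ is a function of $X$ satisfying*
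$$
|R|\le Ch\,\Xi\,\{|w-g'(T)|+h\,\Xi\},\qquad\Xi=1+|X^{\rm T}b|+|X^{\rm T}(b-\beta_0)|/h . \tag{A.2}
$$

**Proof.** (I) *Conditioning of $\mathbf Q$.* In C3 take $\theta=\theta_0+\tau a_1$, $b\propto\beta_0+\tau a_2$ with $a_2\perp\beta_0$, and $f=g-\tau\varphi$ with $\varphi$ smooth and compactly supported. Let $\tau\to0$. Such functions $\varphi$ are dense in $L^2$ of the law of $T$. Hence $a^{\rm T}\mathbf Qa\ge K^{-2}\|a\|^2$ for $a\perp(0,\beta_0)$.

(II) *Population bins.* Let $E_b$ be the event $[X^{\rm T}b]\ne[T]$. It requires either $|X^{\rm T}(b-\beta_0)|>\tau h$, or that $T$ lie within $\tau h$ of $h\mathbb Z$. Thus, for all $M\ge1$ and $\tau>0$,
$$
P(E_b)\le C\omega_1/\tau+2e^{-M/K}+CM\tau .
$$
So $P(E_b)\to0$ uniformly as $\omega_1\to0$.

Put $U=(Z,g'(T)(I-\beta_0\beta_0^{\rm T})X)$, which satisfies $E\,{\rm Cov}(U\mid T)=\mathbf Q$. Put $\tilde U=U_b-E(U_b\mid[X^{\rm T}b])$. For unit $a$, truncate $E(a^{\rm T}U_b\mid[X^{\rm T}b])$ at $\pm M$, and then replace its argument by $[T]$. The result is a function of $T$. Since fourth moments are bounded,
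$$
\|a^{\rm T}\tilde U\|_2\ge(a^{\rm T}\mathbf Qa)^{1/2}-\|a^{\rm T}(U_b-U)\|_2-C/M-2M\,P(E_b)^{1/2}.
$$
Also $\|a^{\rm T}(U_b-U)\|_2\le C\omega_1^{1/2}$. Hence $E\tilde U\tilde U^{\rm T}\ge\mathbf Q-\omega I/2$ for small $\omega_1$.

(III) *Sample bins.* Let bin $j$ have probability $\pi_j$, count $m_j$, and sample mean $\bar U_j$ of $\tilde U$. Then
$$
\hat{\mathbf Q}=\frac1{m'}\sum_i\tilde U_i\tilde U_i^{\rm T}-\frac1{m'}\sum_jm_j\bar U_j\bar U_j^{\rm T}.
$$
The first term is controlled by (3.1). By C1, $E(\|U_b\|^2\mid\text{bin }j)\le CD\log^2(3/\pi_j)$, and bins outside $[-C\log n,C\log n]$ are negligible. The expected trace of the second term is therefore at most
$$
\frac1{m'}\sum_j\min(1,m'\pi_j)\,E(\|U_b\|^2\mid\text{bin }j)\lesssim\frac D{nh}\le(D/n)^{1/2}.
$$
This proves the bounds on $\hat{\mathbf Q}$. It annihilates $(0,b)$, and by (I) its other eigenvalues are at least $1/(2K^2)$.

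(IV) *Expansion.* Let $v_b=(I-bb^{\rm T})\beta_0$ and $t_b=[X^{\rm T}b]$. Then
$$
Y_b=g(t_b)+U_b^{\rm T}(\theta_0,v_b)+R+e,
$$
$$
R=g(T)-g(t_b)-w\{T-t_b+(1-b^{\rm T}\beta_0)X^{\rm T}b\}.
$$
Taylor's formula and $|T-t_b|\le h\Xi$ give (A.2). Within-bin centering removes $g(t_b)$, and $R$ changes the regression coefficient by at most $\|\hat{\mathbf Q}^\dagger\|^{1/2}\bar R$. Finally, $\|b+v_b-\beta_0\|\le h^2$, and normalizing $b+\hat v$ moves it by at most $\min(\|\hat v\|,\|\hat v\|^2)$. These bounds give (A.1). ∎

**Lemma A.4.** *For sufficiently small $c_*$, the model in the proof of Theorem 2 belongs to $\mathcal P(Ck^C,\rho)$. The constant $C$ does not depend on $k$, $N$ or the graph.*

**Proof.** (I) *C1, C2 and the canonical correlations.* The variables $W_a$ and $G_aG'_b$ are centered, mutually orthogonal and independent of $t$. Their variances are $1/k$ and $1/(2k^2)$. So the covariance of $(X,Z)$ splits into a block for $t$, a $2\times2$ block for each vertex, and a scalar for each edge. Consequently
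$$
\rho_1\le|Eg_1(t)|/\{Eg_1(t)^2\}^{1/2}.
$$
As $\delta\to0$, we have $g_1/\delta\to g'$ and $g_2/\delta^2\to g''$ uniformly on $I$. Thus (3.2) gives $\rho_1<\rho$. Moreover $Eg_2(t)^2\ge c\delta^4$, so the eigenvalues of all blocks are at least $ck^{-C}$.

Condition on $t$ and the chosen parts. A unit linear form in $(X,Z)$ is then a polynomial of degree at most two in independent signs, with $L^2$ norm at most $C\sqrt k$. For $l\ge2$, Bonami's inequality bounds its $L^l$ norm by $l-1$ times its $L^2$ norm (O'Donnell, 2014, Chapter 9). This gives the exponential tails. Also $\|\theta_0\|\le k$, and the density of $T$ is at most $\sup\nu$.

(II) *Reduction of C3 to polynomial equations.* In (II) and (III), the constants $c,C$ do not depend on $c_*$. Take any $(\theta,b,f)$ as in C3, and first suppose that $\Delta\le c\delta^2/k$.

Write $b=(b_0,b_1)/\sqrt{k+1}$ and $\tilde f(t)=f(b_0t)$. The inactive observations give
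$$
\int(\tilde f-g)^2\nu\le2\Delta^2 .
$$
Since $\tilde f$ is $2L|b_0|$-Lipschitz and $g$ is not constant on $I$, we have $|b_0|\ge c$. Put $\gamma=b_1/b_0$. Then $\|\gamma\|\le C\sqrt k$ and $f(X^{\rm T}b)=\tilde f(t+\delta\gamma^{\rm T}W)$.

Choose a smooth $\chi$, supported in the interior of $I$, with $\int\chi g'\ne0$ and $\int\chi g''\ne0$. Define
$$
H(u)=\int\chi(t)g(t+u)\,dt,\qquad\tilde H(u)=\int\chi(t)\tilde f(t+u)\,dt .
$$
Moving derivatives onto $\chi$ shows that $|\tilde H'''|\le C\sqrt k$ everywhere. It also shows that $|\tilde H^{(l)}(u)-H^{(l)}(u)|\le C\Delta$ for $|u|\le2\delta$ and $l\le2$. For $l=1,2$, the numbers $\lambda_l=\tilde H^{(l)}(0)$ are therefore bounded away from zero, and
$$
\bar g_l:=\int\chi g_l=\lambda_l\delta^l\{1+O(\delta+\Delta)\}. \tag{A.3}
$$

Put $v=\gamma-\gamma_0$ and $M=\gamma\gamma^{\rm T}-\gamma_0\gamma_0^{\rm T}$. Let $\tau$ consist of the vertex coordinates of $\theta-\theta_0$. Let $\Theta$ be the symmetric matrix with diagonal $\tau$, the edge coordinates of $\theta-\theta_0$ on edges, and zeros elsewhere.

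Integrate the residual in C3 against $\chi(t)\,dt$. The result has $L^2$ norm at most $C\Delta$. Replace $H(\delta\gamma_0^{\rm T}W)$ by $\tilde H(\delta\gamma_0^{\rm T}W)$, at a further cost $C\Delta$, and expand $\tilde H$ to second order at zero. The two Taylor remainders differ by at most
$$
C\sqrt k\,\delta^3\,|v^{\rm T}W|\,\{(\gamma^{\rm T}W)^2+(\gamma_0^{\rm T}W)^2\}.
$$
It follows that the polynomial
$$
(\bar g_1\tau+\lambda_1\delta v)^{\rm T}W+G^{\rm T}(\bar g_2\Theta+\lambda_2\delta^2M)G'+\tfrac12\lambda_2\delta^2(G^{\rm T}MG+G'^{\rm T}MG')
$$
has $L^2$ norm at most $C(\Delta+k^{3/2}\delta^3\|v\|)$.

Its three terms are orthogonal, by their parities in $G$ and $G'$. Both chosen parts equal $V_i$ with probability $1/(2k^2)$. On that event, the last term has conditional mean $\lambda_2\delta^2(\|\gamma_{V_i}\|^2-1)$. Now use (A.3) and the Frobenius bound $\|M\|_F\le C\sqrt k\|v\|$. We obtain
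$$
\|\tau+v\|+\|\Theta+M\|_F+\max_i\big|\|\gamma_{V_i}\|^2-1\big|\le\zeta:=C\big(k\Delta/\delta^2+k^{5/2}\delta\|v\|\big). \tag{A.4}
$$

(III) *Rounding.* Recall that $\delta=c_*k^{-3}$ and $\|v\|\le C\sqrt k$. For small $c$ and $c_*$, we have both $\zeta\le1/50$ and $\zeta\le Ck\Delta/\delta^2+\|v\|/4$.

Since $M_{aa}-v_a=\gamma_a^2-\gamma_a$, (A.4) gives $\sum_a(\gamma_a^2-\gamma_a)^2\le\zeta^2$. The nearest zero–one vector $\gamma^*$ therefore satisfies $\|\gamma-\gamma^*\|\le2\zeta$.

For distinct nonadjacent vertices $a,b$, (A.4) gives $|\gamma_a\gamma_b|\le\zeta$. So the support of $\gamma^*$ is a clique. By the last term on the left of (A.4), it meets every part. Uniqueness forces $\gamma^*=\gamma_0$.

Hence $\|v\|\le2\zeta$, and so $\|v\|\le Ck\Delta/\delta^2$. The inequality in C3 follows from
$$
\min_\pm\|b\pm\beta_0\|\le2\|v\|,\qquad\|\theta-\theta_0\|\le\|\Theta\|_F\le\zeta+C\sqrt k\|v\| .
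$$

(IV) *Large residuals.* Suppose that $\Delta>c\delta^2/k$. By (I), the standard deviations of $f(X^{\rm T}b)$ and $g(T)$ are polynomially bounded in $k$, and so $\|\theta-\theta_0\|\le Ck^C(\Delta+1)$. Since $\|b-\beta_0\|\le2$, C3 again holds with a constant polynomial in $k$. ∎

**Lemma A.5.** *Assume C1, C2 with $\mu>0$, and $E\,{\rm Cov}(Z\mid X)\ge cI$. Suppose that all orthogonal two-dimensional projections of $X$ have uniformly bounded densities. Then C3 holds with a constant independent of the dimension. The density assumption holds whenever the coordinates of $X$ are independent with uniformly bounded densities.*

**Proof.** Conditioning on $X$ gives $\|\theta-\theta_0\|\le C\Delta$. Hence
$$
\mu\,\|T-g^{-1}\{f(X^{\rm T}b)\}\|_2\le C\Delta .
$$
Write $\beta_0=b\cos\alpha+v\sin\alpha$, with $v\perp b$ a unit vector. For any measurable $\varphi$ and any $M,\tau>0$,
$$
P\{|X^{\rm T}v-\varphi(X^{\rm T}b)|\le\tau\}\le2e^{-M/K}+CM\tau .
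$$
Thus $E\,{\rm Var}(X^{\rm T}v\mid X^{\rm T}b)\ge c$, and $|\sin\alpha|\le C\Delta$. This proves C3.

The last assertion follows from Rudelson and Vershynin (2015, Theorem 1.1): if independent coordinates have densities at most $B$, every orthogonal projection of rank $l$ has density at most $(CB)^l$. ∎
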